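# Limits of preconditioning from a subset of the observations in interior-point methods for support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** An interior-point method for a linear support vector machine with $n$ observations and $m$ features solves an $m\times m$ system at each iteration. Gertz and Griffin precondition this system with $k$ of the observations and a diagonal matrix. A lower bound is proved for every solver with comparable access to the data. Before seeing the right-hand side, the solver may receive $o(m^2)$ bits of arbitrary information and read $k\le n-m-2$ observations or linear combinations of them. It may then multiply $j=o(m)$ times by the data matrix and its transpose. On a specific random family of systems, its squared relative error in the energy norm is, with high probability, at least $\frac1{16}(1-k/N)\big((1-o(1))\varrho\big)^{j+1}$, where $N=n-2$ and $\varrho=\frac{m}{m+k}(1-k/N)$. The rate $\varrho$ is attained on this family. It is also asymptotically the best worst-case rate when $m\ll k\ll n$ and $k\log n=o(m^2)$. An example shows that the original preconditioner can need $m$ conjugate gradient iterations for every fixed proper subset of the observations.

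**Keywords** Support vector machines · Interior-point methods · Matrix-free preconditioning · Sketching · Lower bounds

## 1 Introduction

A linear support vector machine (SVM) with $n$ observations and $m$ features can be generated by an interior-point method whose main expense is forming an $m\times m$ matrix $M$ (see Ferris and Munson [13]). Gertz and Griffin [14] avoid this expense with the preconditioned conjugate gradient (PCG) method. Their preconditioner keeps $k$ observations and replaces the others by a diagonal matrix. They prove that it becomes exact as the optimization converges, but their analysis places no limit on $k$. We ask how fast any solver can converge for a given $k$.

Several other methods use the same resources. Jung et al. [17] and Gondzio et al. [16] omit terms from the normal equations. Rokhlin and Tygert [20], Avron et al. [4], and Chowdhury et al. [7] build preconditioners from a sketch, that is, from $k$ random linear combinations of the rows.

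The closest optimality result is that of Lacotte and Pilanci [18]. For least-squares problems with $n'$ rows and $m$ columns, they find the asymptotic rate $m/k$ for a Gaussian sketch and $m(n'-k)/(k(n'-m))$ for a random orthogonal sketch. Here a rate is the factor by which the squared error falls per iteration. These rates are optimal among methods that use the prescribed sketch and stay in the span of the preconditioned gradients. Arjevani and Shamir [3] also restrict the form of the iterates in their multi-round bounds for distributed problems with similar Hessians. Pilanci and Wainwright [19] and Epperly and Webber [12] give lower bounds for a single sketch without iteration, and Srivastava and Trevisan [22] bound the condition number achievable by online selection of rows. The bounds of Braverman et al. [6] and Dereziński et al. [10] hold for all algorithms. They count all matrix-vector products alike, however, and so say nothing once $k\ge m$ rows may be read.

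We prove a bound that restricts neither the choice of rows, nor the form of the preconditioner, nor the iteration. It also allows $o(m^2)$ bits of side information independent of the right-hand side. For $k\le n-m-2$ and $o(m)$ iterations, no solver has a worst-case rate asymptotically better than

$$\varrho=\frac{m}{m+k}\cdot\frac{N-k}{N},\qquad N=n-2. \tag{1}$$

Our systems are also least-squares problems with $n'=N+m$ rows, and (1) is exactly the rate of [18] for an orthogonal sketch of size $k+m$. In this sense, all the additional freedom is worth at most $m$ further rows.

Section 2 recalls the linear system, and Sect. 3 defines the class of solvers. The lower bound, Proposition 5, is proved in Sect. 4. Section 5 gives matching upper bounds and shows that the preconditioner of [14] can be far from them.

## 2 Support vector machines and interior-point methods

We use the notation of [14]. The rows of $X\in\mathbb R^{n\times m}$ are the observations $x_i$, and $d\in\{-1,1\}^n$ holds their labels. Let $D=\operatorname{diag}(d)$, let $Y=DX$ have rows $y_i$, and let $e$ be a vector of ones. For a penalty $\tau>0$, the SVM problem is

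$$\text{minimize }\ \tfrac12\|w\|_2^2+\tau e^Tz\quad\text{subject to}\quad Yw-\beta d+z-e=s,\quad s,z\ge0 .$$

An iterate consists of $w$, $\beta$, and positive vectors $s,z,v,u$, where $v$ and $u$ are the multipliers of $s$ and $z$. Its residuals are

$$r_w=w-Y^Tv,\quad \rho_\beta=d^Tv,\quad r_z=\tau e-v-u,\quad r_s=Yw-\beta d+z-e-s .$$

It is the central point with parameter $\mu$ if these vanish and $s_iv_i=z_iu_i=\mu$ for all $i$.

Put $\omega_i=s_i/v_i+z_i/u_i$, $\Omega=\operatorname{diag}(\omega_i)$, $y_d=Y^T\Omega^{-1}d$, and $\sigma=d^T\Omega^{-1}d$. By [14, Sect. 3], the $w$-component $x_*$ of the Newton (predictor) step solves $Mx_*=b$, where

$$M=I+Y^T\Omega^{-1}Y-\sigma^{-1}y_dy_d^T, \tag{2}$$

$$b=-r_w-Y^T\Omega^{-1}r_\Omega-\sigma^{-1}(\rho_\beta-d^T\Omega^{-1}r_\Omega)\,y_d, \tag{3}$$

and $r_\Omega=r_s+s-z-\operatorname{diag}(z_i/u_i)\,r_z$. We measure errors in the energy norm $\|x\|_M=(x^TMx)^{1/2}$.

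For an index set $\mathcal A$, the SVM preconditioner of [14] is

$$P_{\mathcal A}=I+\Big(\sum_{i\in\mathcal A}\frac{y_iy_i^T}{\omega_i}-\frac{\tilde y_d\tilde y_d^T}{\tilde\sigma}\Big)+\sum_{i\notin\mathcal A}\operatorname{diag}\Big(\frac{y_iy_i^T}{\omega_i}\Big). \tag{4}$$

Here $\tilde y_d$ and $\tilde\sigma$ are the sums defining $y_d$ and $\sigma$, restricted to $\mathcal A$. The first bracket is positive semidefinite [14, Proposition 1], and it is zero if $\mathcal A$ is empty. In [14], $\mathcal A$ consists of the indices for which $\|y_i\|_2^2/\omega_i$ reaches a threshold.

## 3 Matrix-free solvers

### 3.1 The class of solvers

We call multiplication of a vector by $X$ a *right product* and multiplication by $X^T$ a *left product*. Reading an observation is a left product, as is forming one row of a sketch. Once $y_d$ is known, multiplication by $M$ takes one product of each kind.

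A *$(k,j,B)$-solver* is a possibly randomized algorithm, with exact arithmetic and unlimited computing power, that works in three stages.

1. It is given $d$, $\Omega$, and an *advice* string of $B$ bits. The advice may be any function of $X$, $d$, $\Omega$, and the random seed.
2. It makes at most $k$ left products.
3. It is given $\tau$ and the whole iterate. It makes at most $j$ right products and $j+1$ left products, in any order, and returns a vector $\hat x$.

Each product may depend on everything seen before it. The solver has no other access to $X$, and all maps are assumed measurable.

PCG with the SVM preconditioner has this form, up to rounding of the diagonal. The advice lists the $k$ indices with the largest $\|y_i\|_2^2/\omega_i$ and the diagonal of $Y^T\Omega^{-1}Y$. At fixed precision this takes $O(k\log n+m)$ bits. The solver can then use any threshold that keeps at most $k$ observations, and can lower it during the solve as in [14, Sect. 5.3].

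The advice could instead give the best subset and weights for the data at hand, or a sparse or low-rank correction, provided these fit in $B$ bits. It must not depend on $b$, since it could then encode the solution.

### 3.2 A family of SVM systems

From now on $n$ is even and $N=n-2\ge m$. The following proposition places every ridge regression problem near the central path of an SVM.

**Proposition 1** *Fix $\tau,\mu>0$. There are labels $d$, a number $\omega>0$, and a matrix $F\in\mathbb R^{n\times N}$ with orthonormal columns that have the following property. For each $f\in\mathbb R^N$ and all sufficiently small $\eta>0$, there is an iterate with $\Omega=\omega I$ such that, for every $G\in\mathbb R^{N\times m}$, the data $X=\omega^{1/2}FG$ give*

$$M=I+G^TG,\qquad b=\eta\,\omega^{1/2}\,G^Tf . \tag{5}$$

*The iterate does not depend on $G$, and it tends to the central point with parameter $\mu$ as $\eta\to0$.*

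*Proof* Choose $d$ with $e^Td=0$, and let the columns of $F$ span $\{e,d\}^\perp$. Then $X^Te=X^Td=0$. Let $\bar s>0$ solve $\mu/\bar s+\mu/(\bar s+1)=\tau$, and put

$$\bar z=\bar s+1,\qquad \bar v=\mu/\bar s,\qquad \bar u=\mu/\bar z,\qquad \omega=\bar s/\bar v+\bar z/\bar u .$$

The constant vectors with these entries, together with $w=0$ and $\beta=0$, form the central point.

Keep $w=0$ and $\beta=0$, and set $v=\bar ve+\eta DFf$, $u=\tau e-v$, and $z=s+e$. Determine $s_i$ from $s_i/v_i+(s_i+1)/u_i=\omega$. This iterate tends to the central point, so it is positive for small $\eta$. It satisfies

$$\rho_\beta=0,\qquad r_z=r_s=0,\qquad r_\Omega=-e,\qquad y_d=\omega^{-1}X^Te=0 .$$

Since $Y^Te=X^Td=0$, equation (3) gives $b=Y^Tv=\eta X^TFf$. This and (2) yield (5). □

The known scalar $\eta\omega^{1/2}$ does not affect relative errors, so we drop it and write $x_*=M^{-1}G^Tf$. A product with $X$ or $X^T$ can be obtained from one product with $G$ or $G^T$. The extra left product in stage 3 pays for forming $b$. For a general iterate, forming $y_d$ and $b$ takes a bounded number of products.

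## 4 A lower bound for matrix-free solvers

We choose $G$ at random so that its unexplored part stays in one family of distributions, whatever products are made. This strategy is used with Wishart matrices in [6] and with orthogonal matrices in [10]. Here the identity term in (2) leads to the matrix $t$ family, in which left and right products can be counted separately.

### 4.1 The distribution of the data

For $\ell\ge p+q$, let $\mathcal T_\ell(p,q)$ be the law of

$$H=Z_1(Z_0^TZ_0)^{-1/2},$$

where $Z_1\in\mathbb R^{p\times q}$ and $Z_0\in\mathbb R^{(\ell-p)\times q}$ have independent standard normal entries. Integrating out the Wishart matrix $Z_0^TZ_0$ shows that $H$ has density proportional to $\det(I+H^TH)^{-\ell/2}$ (see Dickey [11]). The law is therefore invariant under orthogonal transformations on either side, and $-H^T\sim\mathcal T_\ell(q,p)$.

The *random system* is (5) with independent

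$$G\sim\mathcal T_\ell(N,m),\qquad f\sim\mathcal N(0,I_N),\qquad\text{where }\ell=N+m . \tag{6}$$

For $n_1\le n_2$, let $\mathcal R(n_1,n_2)$ be the law of the fraction of $\|g\|_2^2$ carried by the first $n_1$ coordinates of a standard normal $g\in\mathbb R^{n_2}$. This is a beta law. If $\xi$ has this law and $r$ is a positive integer with $2r<n_1$, then

$$\mathbb E\,\xi^{-r}=\prod_{i=1}^r\frac{n_2-2i}{n_1-2i}\le\Big(\frac{n_2-2r}{n_1-2r}\Big)^r . \tag{7}$$

We need two classical properties of the matrix $t$ family.

**Proposition 2** *Let $H=(h\ \ H_2)\sim\mathcal T_\ell(p,q)$, with first column $h$.*

*(a) The matrix $H'=(I+hh^T)^{-1/2}H_2$ is independent of $h$ and has law $\mathcal T_\ell(p,q-1)$. The vector $h$ is distributed as $g/\chi$, where $g\sim\mathcal N(0,I_p)$ and $\chi^2$ is an independent chi-square variable with $\ell-p-q+1$ degrees of freedom.*

*(b) If a fixed matrix $Q$ has $t\le\min(p,q)$ orthonormal columns, then $\det\big(Q^TH(I+H^TH)^{-1}H^TQ\big)$ is distributed as a product of independent variables with laws $\mathcal R(q-i,\ell-i)$, for $i=0,\dots,t-1$.*

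*Proof* We have $\det(I+HH^T)=(1+\|h\|_2^2)\det(I+H'H'^T)$, and the substitution of $H'$ for $H_2$ has Jacobian $(1+\|h\|_2^2)^{(q-1)/2}$. The joint density of $h$ and $H'$ is thus proportional to

$$(1+\|h\|_2^2)^{-(\ell-q+1)/2}\det(I+H'^TH')^{-\ell/2}.$$

The first factor is proportional to the density of $g/\chi$, which proves (a).

For (b), note that

$$H(I+H^TH)^{-1}H^T=Z_1(Z_0^TZ_0+Z_1^TZ_1)^{-1}Z_1^T .$$

This is a principal block of the projector onto a uniformly random $q$-dimensional subspace of $\mathbb R^\ell$. By invariance, we may fix the subspace and take the $t$ orthonormal vectors to be uniformly random instead. The determinant then has the law of $\det W/\det(W+W')$, where $W$ and $W'$ are independent $t\times t$ Wishart matrices with $q$ and $\ell-q$ degrees of freedom. This is Wilks' statistic, whose law is the stated product [2, Sect. 8.4]. □

### 4.2 The effect of a product

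Write $\mathbb R^\ell=\mathbb R^m\oplus\mathbb R^N$, and let $\Pi_{\mathcal S}$ denote the orthogonal projector onto a subspace $\mathcal S$. Define

$$\mathcal L=\{(x,Gx):x\in\mathbb R^m\},\qquad\text{so that}\qquad\mathcal L^\perp=\{(-G^Ty,y):y\in\mathbb R^N\}.$$

A right product reveals a vector of $\mathcal L$, and a left product reveals a vector of $\mathcal L^\perp$. For $c=(0,f)$ we have $\Pi_{\mathcal L}c=(x_*,Gx_*)$, and hence

$$\|\hat x-x_*\|_M=\|(\hat x,G\hat x)-\Pi_{\mathcal L}c\|_2 . \tag{8}$$

A *state* is an orthogonal decomposition $\mathbb R^\ell=\mathcal U\oplus\mathcal V\oplus\mathcal E_1\oplus\mathcal E_2$, together with a linear map $H:\mathcal E_1\to\mathcal E_2$, such that

$$\mathcal L=\mathcal U\oplus\{a+Ha:a\in\mathcal E_1\},\qquad \mathcal L^\perp=\mathcal V\oplus\{a-H^Ta:a\in\mathcal E_2\}, \tag{9}$$

$$\mathcal E_1\subset\mathbb R^m+\mathcal V,\qquad \mathcal E_2\subset\mathbb R^N+\mathcal U . \tag{10}$$

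The four subspaces are known, and $H$ is hidden. We write $\mathcal E=\mathcal E_1\oplus\mathcal E_2$, $q=\dim\mathcal E_1$, and $p=\dim\mathcal E_2$. Initially $\mathcal U=\mathcal V=\{0\}$, $\mathcal E_1=\mathbb R^m$, $\mathcal E_2=\mathbb R^N$, and $H=G$.

A *right step* chooses a unit vector $a\in\mathcal E_1$ on the basis of what is known, reveals $\zeta=a+Ha$, and sets

$$\mathcal U^+=\mathcal U\oplus\mathbb R\zeta,\qquad \mathcal E_1^+=\mathcal E_1\cap a^\perp,\qquad \mathcal E_2^+=(\mathcal E_2\oplus\mathbb Ra)\cap\zeta^\perp ,$$

leaving $\mathcal V$ unchanged. A *left step* is the mirror image, with $(\mathcal U,\mathcal E_1,H)$ and $(\mathcal V,\mathcal E_2,-H^T)$ exchanged. A right step lowers $q$ by one, and a left step lowers $p$ by one. In both cases $\mathcal E^+=\mathcal E\cap\zeta^\perp$.

**Proposition 3** *Let $G$ be as in (6). Any sequence of steps leads to a state in which, conditionally on everything revealed, $H\sim\mathcal T_\ell(p,q)$. Each right or left product can be answered by at most one step of the same kind. After the product $Gx$ is answered, $(x,Gx)\in\mathcal U$.*

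*Proof* By symmetry it suffices to treat right steps and right products. Put $h=Ha$. Every $a'\in\mathcal E_1^+$ is orthogonal to $\zeta$, so the projection of $a'+Ha'$ onto $\zeta^\perp$ is $a'+\Pi_{\zeta^\perp}Ha'$. The first identity in (9) therefore holds with $H^+=\Pi_{\zeta^\perp}H|_{\mathcal E_1^+}$, and the second follows by taking complements. The inclusions (10) persist because $\mathcal E_1^+\subset\mathcal E_1$ and $\mathcal E_2^+\subset\mathcal E_2+\mathbb R\zeta$.

For $y\in\mathcal E_2$,

$$\|\Pi_{\zeta^\perp}y\|_2^2=\|y\|_2^2-\frac{(h^Ty)^2}{1+\|h\|_2^2}=y^T(I+hh^T)^{-1}y .$$

Thus $H^+$ is $(I+hh^T)^{-1/2}H|_{\mathcal E_1^+}$ followed by a known isometry from $\mathcal E_2$ to $\mathcal E_2^+$. Orthogonal invariance and Proposition 2(a) give it the conditional law $\mathcal T_\ell(p,q-1)$.

Now suppose that $Gx$ is requested. The vector $(x,Gx)$ is orthogonal to $\mathcal V$, and its inner products with vectors of $\mathbb R^m$ are known. By (10), its component $a_0$ in $\mathcal E_1$ is therefore known in advance. By (9), it lies in $\mathcal U+\mathbb R(a_0+Ha_0)$. Make a right step along $a_0$, or no step if $a_0=0$. Then $(x,Gx)$ belongs to the new $\mathcal U$, and it is the only vector there whose first block is $x$. □

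### 4.3 Analysis of the error

To handle the advice, we must analyze several right-hand sides at once. We follow the volume spanned by their unexplored parts. A determinant is used in a similar way for eigenvector problems by Simchowitz et al. [21]. The main point of the next proof is that the effects of the left products telescope, so that together they are worth only about one iteration per right-hand side.

**Proposition 4** *Let $G$ be as in (6), and let $f_1,\dots,f_t\sim\mathcal N(0,I_N)$ be independent of each other and of $G$. Suppose that a deterministic algorithm knows the $f_i$, makes at most $K$ left and $J$ right products in any order, and returns $\hat x^{(1)},\dots,\hat x^{(t)}$. Put $\varepsilon_i=\|\hat x^{(i)}-M^{-1}G^Tf_i\|_M^2$. If $r$ is a positive integer and $\Lambda=J+3t+2r<\min(m,N-K)$, then*

$$\mathbb E\,(\varepsilon_1\cdots\varepsilon_t)^{-r}\le\big(\alpha_1^{J+t}\,\alpha_2^{J+2t}\,\Gamma^t\big)^{-r},$$

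*where*

$$\alpha_1=\frac{m-\Lambda}{m+K+\Lambda},\qquad \alpha_2=\frac{N-K-\Lambda}{N+\Lambda},\qquad \Gamma=\frac{(m-\Lambda)^2(N-\Lambda)}{(m+\Lambda)(N+m)} .$$

*Proof* Let $C$ have columns $c_i=(0,f_i)$. Let $\mathcal C$, $\mathcal C_1$, and $\mathcal C_2$ be the ranges of $\Pi_{\mathcal E}C$, $\Pi_{\mathcal E_1}C$, and $\Pi_{\mathcal E_2}C$.

*The schedule.* Call a left step with $a\in\mathcal C_2$ a *clearing step*. It lowers $\dim\mathcal C_2$ by one. No left step raises $\dim\mathcal C_2$, and a right step raises it by at most one, because $\mathcal E_2^+\subset\mathcal E_2\oplus\mathbb Ra$. We make the following steps.

1. Make $t$ clearing steps, so that $\mathcal C_2=\{0\}$.
2. Answer the algorithm's products by Proposition 3. After each right step, make a clearing step if $\mathcal C_2\ne\{0\}$.
3. Make at most $t$ right steps to place every $(\hat x^{(i)},G\hat x^{(i)})$ in $\mathcal U$.
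4. Make at most $t$ right steps with $a\in\mathcal C_1$, until $\mathcal C_1=\{0\}$.

The added steps do not change the algorithm's output. Every left step requested by the algorithm takes place while $\mathcal C_2=\{0\}$. Throughout,

$$q\ge m-J-2t,\qquad p\ge N-K',\qquad\text{where }K'=K+J+t. \tag{11}$$

*One step.* Let $\Phi=\det(C^T\Pi_{\mathcal E}C)$. A step subtracts $\zeta\zeta^T/\|\zeta\|_2^2$ from $\Pi_{\mathcal E}$. By the formula for the determinant of a rank-one update, it multiplies $\Phi$ by

$$\xi=1-\|\Pi_{\mathcal C}\zeta\|_2^2/\|\zeta\|_2^2 .$$

In a right step, Propositions 2(a) and 3 show that $\zeta$ is conditionally distributed as a multiple of $\chi a+g$. Here $g$ is standard normal in $\mathcal E_2$, and $\chi^2+\|g\|_2^2$ has $\ell-q+1$ degrees of freedom. Choose a subspace $\mathcal W\subset\mathcal E_2\cap\mathcal C^\perp$ of dimension $p-t$ before the step. Then

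$$\xi\ge\frac{\|\Pi_{\mathcal W}g\|_2^2}{\chi^2+\|g\|_2^2}\sim\mathcal R(p-t,\ \ell-q+1). \tag{12}$$

By symmetry, in a left step $\xi$ is bounded below by a variable with law

$$\mathcal R(q-t,\ \ell-p+1). \tag{13}$$

In a left step with $\mathcal C_2=\{0\}$, the subspace $\mathcal C$ lies in $\mathcal E_1$ and is orthogonal to $a$. In that case we have the better estimate

$$\xi=1-\frac{\|\Pi_{\mathcal C}g\|_2^2}{\chi^2+\|g\|_2^2}\sim\mathcal R(\ell-p+1-t,\ \ell-p+1). \tag{14}$$

All these factors are positive almost surely, so $\dim\mathcal C$ remains $t$.

*All steps.* Define the *cost* of a step to be the ratio $(n_2-2r)/(n_1-2r)\ge1$ that (7) assigns to its law. The cost is known before the step, and the conditional expectation of $\xi^{-r}$ is at most its $r$th power.

By (11) and (12), each of the at most $J+2t$ right steps costs at most $1/\alpha_2$. By (13), each of the first $t$ clearing steps costs at most $(m+\Lambda)/(m-\Lambda)$. There are at most $J$ later clearing steps, and each costs at most $1/\alpha_1$.

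For the other left steps we use (14). At the $i$th left step overall, $\ell-p+1=m+i$. The product of their costs is therefore at most

$$\prod_{i=1}^{K'}\frac{m+i-2r}{m+i-t-2r}=\prod_{i=0}^{t-1}\frac{m+K'-2r-i}{m-2r-i}\le\alpha_1^{-t}.$$

The running product of $(\xi\cdot\text{cost})^{-r}$ is a supermartingale, and the number of steps is bounded. The initial $\Phi$ is a Wishart determinant, hence a product of independent chi-square variables with $N,\dots,N-t+1$ degrees of freedom [2, Sect. 7.5]. Its moment of order $-r$ is at most $(N-\Lambda)^{-rt}$. It follows that the final $\Phi$ satisfies

$$\mathbb E\,\Phi^{-r}\le\Big[\alpha_1^{J+t}\alpha_2^{J+2t}\Big(\frac{(m-\Lambda)(N-\Lambda)}{m+\Lambda}\Big)^t\Big]^{-r}. \tag{15}$$

*The error.* In the final state, let $\mathcal L'=\mathcal L\cap\mathcal U^\perp$, which is the graph of $H$. Every $(\hat x^{(i)},G\hat x^{(i)})$ lies in $\mathcal U$, so (8) gives $\varepsilon_i\ge\|\Pi_{\mathcal L'}c_i\|_2^2$. Since $\mathcal C_1=\{0\}$, we have $\mathcal C\subset\mathcal E_2$. Let the columns of $Q$ be an orthonormal basis of $\mathcal C$. By Hadamard's inequality,

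$$\varepsilon_1\cdots\varepsilon_t\ge\det(C^T\Pi_{\mathcal L'}C)=\Phi\cdot\det\big(Q^TH(I+H^TH)^{-1}H^TQ\big).$$

By Propositions 2(b) and 3, together with (7) and (11), the conditional moment of order $-r$ of the last determinant is at most $(\ell/(m-\Lambda))^{rt}$. Combining this with (15) completes the proof. □

### 4.4 The main result

We remove the advice by guessing it once and solving many instances with the same guess. This device comes from complexity theory; see Aaronson [1] and Chung et al. [8].

**Proposition 5** *Let $0\le k\le N-m$ and $0<\delta\le1/200$. Suppose that $1\le j+1\le\delta m$ and $B\le\delta^3m^2$. On the random system (6), every $(k,j,B)$-solver satisfies*

$$\frac{\|\hat x-x_*\|_M^2}{\|x_*\|_M^2}\ \ge\ \frac1{16}\Big(1-\frac kN\Big)\big((1-49\delta)\,\varrho\big)^{j+1} \tag{16}$$

*with probability at least $1-2^{1-\delta m}$. If $B=0$, the same holds even when the $k$ left products may depend on the right-hand side and be made at any time.*

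*Proof* It suffices to prove the bound for each fixed random seed. Put $r=\lceil\delta m\rceil$ and $t=\lceil\delta m/(j+1)\rceil$, so that $r\le2\delta m$ and $t(j+1)\le2\delta m$.

Fix a string of $B$ bits and use it as the advice, whatever $G$ may be. Run stage 2 once. Then run stage 3 separately for each of $f_1,\dots,f_t$, enforcing the limits on products. This is an algorithm of the kind in Proposition 4, with $J=tj$ and $K=k+t(j+1)$. We have $\Lambda\le10\delta m$ and $K+\Lambda\le k+12\delta m<N$.

Let $\lambda=(1-12\delta)/(1+12\delta)$. Because $m\le N-k$,

$$\alpha_1\ge\lambda\,\frac m{m+k},\qquad \alpha_2\ge\lambda\,\frac{N-k}N,\qquad \Gamma\ge\frac{\lambda^3m}2 .$$

Hence, for each fixed string,

$$\mathbb E\,(\varepsilon_1\cdots\varepsilon_t)^{-r}\le R^{-rt},\qquad\text{where }R=\frac{\lambda^4m}2\Big(1-\frac kN\Big)(\lambda^2\varrho)^{j+1}.$$

The true advice is one of $2^B$ strings. Summing over them shows that, with the true advice, the expectation is at most $2^BR^{-rt}$.

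Neither the true advice nor stage 2 depends on the $f_i$. Given $G$, the $\varepsilon_i$ are thus independent and identically distributed. By Jensen's inequality,

$$\big(\mathbb E\,\varepsilon_1^{-r}\big)^t\le\mathbb E\Big[\big(\mathbb E[\varepsilon_1^{-r}\mid G]\big)^t\Big]\le2^BR^{-rt}.$$

Since $B/(rt)\le\delta(j+1)$, Markov's inequality gives $\varepsilon_1\ge\frac12\,2^{-\delta(j+1)}R$ except with probability $2^{-r}$.

The quantity $\|x_*\|_M^2=f^TGM^{-1}G^Tf$ is at most the squared norm of the projection of $f$ onto the range of $G$. That is a chi-square variable with $m$ degrees of freedom, and it exceeds $2m$ with probability at most $\exp(-m/8)\le2^{-\delta m}$. Outside the two exceptional events, the left side of (16) is at least

$$\frac{\lambda^4}8\Big(1-\frac kN\Big)\big(2^{-\delta}\lambda^2\varrho\big)^{j+1}.$$

Now $\lambda\ge1-24\delta$, so $\lambda^4\ge1/2$ and $2^{-\delta}\lambda^2\ge1-49\delta$. This proves (16).

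If $B=0$, take $t=1$ instead. The same estimates apply, and Proposition 4 places no restriction on the order of the products or on their dependence on $f_1$. □

If $m\to\infty$ with $j=o(m)$ and $B=o(m^2)$, we may let $\delta\to0$ while $\delta m\to\infty$. The rate in (16) is then $(1-o(1))\varrho$, and the probability tends to one.

## 5 Comparison with specific methods

### 5.1 A method that attains the rate

On the random system, the rate $\varrho$ is achieved without advice and without any care in choosing the observations.

**Proposition 6** *Let $k\le N-m$ and $1\le j<m$. There is a $(k,j,0)$-solver that reads $k$ fixed observations in stage 2 and, on the random system (6), satisfies*

$$\mathbb E\|\hat x-x_*\|_M^2\le\varrho^{\,j}\,\mathbb E\|x_*\|_M^2 .$$

*Proof* Read any $k$ observations that leave out at least one member of each class. The corresponding rows of $F$ are linearly independent. Then form $G^Tf$, and condition on $f$. Almost surely, these $k+1$ left products are with vectors spanning a subspace $\mathcal P\ni f$ of dimension $k+1$.

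At this point $\mathcal E_2=\mathbb R^N\cap\mathcal P^\perp$. With $c=(0,f)$, it follows that $\Pi_{\mathcal E}c\in\mathcal E_1$. Let $G_0=\Pi_{\mathcal P}G$, regarded as a map into $\mathcal P$, so that $G_0\sim\mathcal T_{m+k+1}(k+1,m)$. Then

$$\|\Pi_{\mathcal E}c\|_2^2=\|f\|_2^2-f^T(I+G_0G_0^T)^{-1}f=f^TG_0(I+G_0^TG_0)^{-1}G_0^Tf .$$

By Proposition 2(b), this has mean $\|f\|_2^2\,m/(m+k+1)$.

Now alternate $j$ right steps with $j-1$ left steps, always taking $a$ parallel to $\Pi_{\mathcal E}c$. This is possible because each such step moves $\Pi_{\mathcal E}c$ from $\mathcal E_1$ to $\mathcal E_2$, or back. Each step can be made with one product, since the known map $x\mapsto a_0$ in the proof of Proposition 3 is onto, as is its mirror image.

A step multiplies $\|\Pi_{\mathcal E}c\|_2^2$ by $\|g\|_2^2/(\chi^2+\|g\|_2^2)$. The conditional means of this factor for right and left steps are, respectively,

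$$\frac p{\ell-q+1}\le\frac{N-k}N\qquad\text{and}\qquad\frac q{\ell-p+1}\le\frac m{m+k}.$$

Return the $\hat x$ for which $(\hat x,G\hat x)=\Pi_{\mathcal U}c$. By (8) and Proposition 2(b), its squared error has conditional mean $(q/\ell)\|\Pi_{\mathcal E}c\|_2^2$. The product of all these bounds is at most $\varrho^j\|f\|_2^2\,m/\ell$. Finally, Proposition 2(b) gives $\mathbb E[\|x_*\|_M^2\mid f]=\|f\|_2^2\,m/\ell$. □

### 5.2 A reweighted preconditioner

For arbitrary data, nearly the same rate follows from the theorem of Batson et al. [5]. In the form we need, it states the following. If $S=\sum_ia_ia_i^T$ has rank at most $m'$ and $k>m'$, then there are weights $c_i\ge0$, at most $k$ of them nonzero, such that

$$S\preceq\sum_ic_ia_ia_i^T\preceq\kappa S,\qquad \kappa=\Big(\frac{\sqrt k+\sqrt{m'}}{\sqrt k-\sqrt{m'}}\Big)^2 . \tag{17}$$

Let $P_c$ be the matrix (2) with every $\omega_i^{-1}$ replaced by $c_i\omega_i^{-1}$. This is (4) without the diagonal sum and with the retained observations reweighted.

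**Proposition 7** *Let $m+2\le k\le n$. For all data and iterates there are weights $c$, with at most $k$ nonzero entries and described by $O(k\log n)$ bits, such that $j$ iterations of PCG with $P_c$, started at zero, give*

$$\|\hat x-x_*\|_M^2\le4\Big(\frac{m+2}k\Big)^j\|x_*\|_M^2 .$$

*The weights depend only on $X$ and $\Omega$.*

*Proof* Put $a_i=\omega_i^{-1/2}(x_i,-1)\in\mathbb R^{m+1}$. Then

$$x^TP_cx=\|x\|_2^2+\min_{\beta}\sum_ic_i\big(a_i^T(x,\beta)\big)^2, \tag{18}$$

and $c=e$ gives $M$.

To choose the weights, take coordinates on the span of the $a_i$ in which $\sum_i a_ia_i^T=I$, and let $\theta=n^{-2}$. Discard the vectors with $\|a_i\|_2^2<\theta/n$, and apply (17) to the rest with $m'=m+1$. The weights are at most $\kappa n/\theta$, and $\kappa\le16k^2$. Round the nonzero weights up to multiples of $\theta$. Each then takes $O(\log n)$ bits, and

$$(1-\theta)I\preceq\sum_ic_ia_ia_i^T\preceq(\kappa+\theta)I .$$

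By (18), $(1-\theta)M\preceq P_c\preceq(\kappa+\theta)M$. The ratio $\kappa'$ of the extreme eigenvalues of $P_c^{-1}M$ is thus at most $\kappa\exp(4\theta)$.

The relative error of PCG is at most $2\phi(\kappa')^j$, where $\phi(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)=\tanh(\frac14\ln\kappa)$; see [15]. The result follows from

$$\phi(\kappa')\le\phi(\kappa)+\theta=\sqrt{(m+1)/k}+\theta\le\sqrt{(m+2)/k}.\qquad\square$$

Together, Propositions 5 and 7 determine the worst-case number of iterations, including its leading constant.

**Proposition 8** *Suppose that $k/m\to\infty$ and $k\le n/2$. Let $B=o(m^2)$ be at least the $O(k\log n)$ bits used in Proposition 7. Let the tolerance $\epsilon$ be such that*

$$j_0=\frac{2\log(1/\epsilon)}{\log(k/m)}$$

*tends to infinity and is $o(m)$. Consider the least $j$ for which some $(k,j,B)$-solver achieves $\|\hat x-x_*\|_M\le\epsilon\|x_*\|_M$ with probability at least $1/2$ on every system (2)–(3). This least $j$ is $(1+o(1))j_0$.*

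*Proof* Proposition 7 gives the upper bound, since $y_d$ and $b$ add only a bounded number of products. For the lower bound, apply Proposition 5 with $\delta=1/200$. For large $m$ it gives $\epsilon^2\ge c_0(c_0m/k)^{j+1}$, with an absolute constant $c_0>0$. Take logarithms and use $k/m\to\infty$. □

### 5.3 The SVM preconditioner

No rule for choosing $\mathcal A$ gives (4) a comparable guarantee. The diagonal term of a single omitted observation can overwhelm the information in all the retained ones.

**Proposition 9** *Let $n$ be divisible by 4, and let $2\le m\le N$. There is a system (5) such that, for every proper subset $\mathcal A\subset\{1,\dots,n\}$ and every $j<m$, the result of $j$ iterations of PCG with the fixed preconditioner $P_{\mathcal A}$, started at zero, satisfies*

$$\|\hat x-x_*\|_M^2\ge\tfrac12(1-j/m)\|x_*\|_M^2 .$$

*Proof* Let $G=\sum_{i=1}^mL^ig_ih_i^T$, with orthonormal $g_i\in\mathbb R^N$ and orthonormal $h_i\in\mathbb R^m$. Take $h_m=e/\sqrt m$, and choose $g_m$ so that $Fg_m$ has entries $\pm n^{-1/2}$. This is possible because each class has even size. We let $L\to\infty$, with implied constants depending only on $n$ and $m$.

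Every entry of $FG$ is $\pm L^m/\sqrt{nm}+O(L^{m-1})$. For large $L$, any one omitted observation therefore contributes at least $L^{2m}I/(4nm)$ to (4). In addition, $P_{\mathcal A}-I$ is positive semidefinite with trace at most $\sum_iL^{2i}$. Hence $\tilde P=L^{-2m}P_{\mathcal A}$ has its eigenvalues in $[1/(4nm),2]$.

The eigenvalues of $M$ are $1+L^{2i}$, with $M$-orthonormal eigenvectors $\tilde h_i=h_i/\|h_i\|_M$. Let $M\psi_i=\lambda_i\tilde P\psi_i$, where the $\lambda_i$ increase and the $\psi_i$ are $M$-orthonormal. By the minimax principle, $\lambda_i=\Theta(L^{2i})$. From $\psi_i^T\tilde P\psi_i=1/\lambda_i$ we obtain

$$\|\psi_i\|_2^2=O(L^{-2i}),\qquad\|M\psi_i\|_2^2=O(L^{2i}).$$

The first estimate shows that the coefficient of $\tilde h_{i'}$ in $\psi_i$ is $O(1/L)$ for $i'<i$. The second shows the same for $i'>i$.

Since $G$ has full column rank, we may choose $f$ so that $x_*=\sum_i\tilde h_i$. This choice does not depend on $\mathcal A$, and the coefficients of $x_*$ in the basis $\psi_i$ are $\pm1+O(1/L)$.

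The PCG error is $\pi(\tilde P^{-1}M)x_*$, where $\pi(\lambda)$ is a product of at most $j$ factors $1-\lambda/\vartheta$. For large $L$, at most one $\lambda_i$ lies within a factor $L^{1/2}$ of any given $|\vartheta|$. At least $m-j$ eigenvalues therefore satisfy $|\pi(\lambda_i)|\ge(1-L^{-1/2})^j$. The squared relative error is thus at least $(1-o(1))(1-j/m)$, uniformly in $\mathcal A$ and $j$. □

## 6 Discussion

We have bounded how much a matrix-free solver can gain from $k$ observations. In the worst case, the SVM preconditioner with a fixed proper subset leaves a constant relative error after $m/4$ iterations. By the operation count in [14], that is the point at which forming $M$ becomes cheaper. Reweighting the retained observations improves the rate to $(m+2)/k$. Under the hypotheses of Proposition 5, no further change to the preconditioner or the iteration improves it asymptotically beyond $\varrho$. For $k=10m$ and $n\gg k$, the iteration counts implied by these two rates differ by about four percent.

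These results are consistent with the convergence analysis in [14]. In our systems the quantities $\|y_i\|_2^2/\omega_i$ do not depend on $\mu$, so the threshold rule keeps every observation once $\mu$ is small. The results also leave room for the good performance reported there. They concern a single linear system, and our data have equal class means and equal weights $\omega_i$. The constants in Proposition 5 have not been optimized, and its allowance for advice is meaningful only for very large $m$.

Proposition 7 establishes what is possible with $k$ observations, but the construction in [5] costs more than forming $M$. Sampling by approximate leverage scores is much cheaper and needs $O(\log m)$ times as many observations for a comparable condition number (see Cohen et al. [9]).

Two questions remain. When $k/m$ is bounded, we have determined the optimal rate for the random system, but the worst-case rate is only located between $\varrho$ and $\min(1,(m+2)/k)$. We have also treated advice and observations chosen from the right-hand side separately, and we do not know whether (16) holds when a solver has both.
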